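# Critical Nodes in Interdependent Networks: One Reduction for Both Metrics and All Positive Cascade Depths

Claude

*Autonomous unpublished manuscript*

**Abstract** Veremyev, Pavlikov, Pasiliao, Thai and Boginski showed that two critical node problems in two-layer interdependent networks are NP-complete for every fixed number of cascade stages $S$ and depth of cascade $S^*$ with $1\le S\le S^*$. In both problems a failed node disables all nodes that depend on it. One problem counts the surviving nodes, and the other counts the surviving connected pairs. We prove the entire theorem by one short reduction from vertex cover, using the same network and threshold for both metrics and every $S$. The proof needs no exchange argument, no exact count of failures, and no analysis of the cascade on the nodes that set the depth. The construction also shows that, for the same $S$ and $S^*$ and unless P = NP, the first metric cannot be minimized in polynomial time within a factor $n^{1-\varepsilon}$ on $n$-node networks for any fixed $\varepsilon\in(0,1)$, nor the second within any finite factor.

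**Keywords** Critical nodes · Interdependent networks · Cascading failures · NP-completeness · Vertex cover

## 1 Introduction

When two infrastructure systems rely on each other, a failure in one can pass to the other and return. An attacker who disables $k$ nodes may therefore cause damage far beyond those nodes. Veremyev et al. [9] asked how to choose the $k$ nodes so as to minimize, after $S$ stages of such a cascade, either

- the number of nodes that still operate, or
- the number of pairs of these nodes that remain connected within a layer.

Their main theoretical result [9, Proposition 1, Corollary 1 and Proposition 2] concerns deterministic cascades. It states that both decision problems are NP-complete on networks whose depth of cascade is exactly $S^*$, for any fixed $1\le S\le S^*$.

This paper gives a simpler proof of that result. We represent each edge of a vertex cover instance by a large clique that depends on the two endpoints of the edge. If neither endpoint is attacked, the survivors in this one clique outnumber all nodes outside the cliques. Consequently, it does not matter how many of those other nodes fail, and the required depth can be obtained by adding a disjoint path. The only external result we use is the NP-completeness of vertex cover.

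### 1.1 Related Previous Work

The only earlier proof of the full statement known to us is that of [9]. It has three parts. First, maximum coverage is reduced to the node-counting problem with $S=S^*=1$; an exchange argument moves the attack into one layer, after which the survivors are counted. Second, larger $S$ and $S^*$ are reached by adding nodes, a step for which the reader is referred to the technique of [10, Proposition 3]. Third, one layer is made complete and the threshold is changed to handle connected pairs, and the extension to larger $S$ and $S^*$ is invoked again. From this proof we keep two ideas: a clique turns surviving nodes into connected pairs, and extra nodes can raise the depth.

Encoding a covering problem by the arcs of its incidence graph is a familiar device. Kempe et al. [5] used it for influence maximization under independent cascades. Banerjee et al. [2, Theorem 2] used it for hitting set in the dependency model of Sen et al. [8]. Their reduction is the closest to ours, but it has one node for each set to be hit, has depth one, and counts only nodes. Creating a gap by adding many copies of a node is also standard; see, for example, the inapproximability argument for more general diffusion models in [5].

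Minimizing the number of connected pairs in a single graph is NP-hard [1], and it is well known that the value zero corresponds to a vertex cover; see, e.g., [6]. Hida and Tsuchiya [3] used vertex cover to simplify a hardness proof for a different cascade rule and metric.

The ingredients of our reduction are thus known. What we contribute is the observation that enlarging each edge node into a clique replaces all three parts of the proof in [9] by a single argument with two cases.

## 2 Basic Model

We use the model of [9]. An *interdependent network* $G^{(2)}$ has two *layers*, which are disjoint simple undirected graphs $(V_1,E_1)$ and $(V_2,E_2)$, and two sets of *arcs* $E_{12}\subseteq V_1\times V_2$ and $E_{21}\subseteq V_2\times V_1$. An arc $(i,j)$ means that $j$ depends on $i$. Failures travel along arcs, while connectivity is measured along edges. We write $n=|V_1|+|V_2|$.

### 2.1 Deterministic Failure Propagation

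**Definition 1 (Cascade)** An *attack* is a set $C\subseteq V_1\cup V_2$, whose nodes fail at stage 0. For $s\ge1$, a node has failed by stage $s$ if and only if it, or some node on which it depends, has failed by stage $s-1$. All other nodes are *operational* at stage $s$.

**Definition 2 (Depth of cascade)** The *depth of cascade* $S^*$ is the largest finite distance in the directed graph $(V_1\cup V_2,\,E_{12}\cup E_{21})$.

**Definition 3 (Metrics)** $F_1(C,S)$ is the number of nodes operational at stage $S$. $F_2(C,S)$ is the number of unordered pairs of distinct nodes joined, within one layer, by a path whose nodes are all operational at stage $S$.

For $i=1,2$, the problem **CNPIN-$i$** is to minimize $F_i(C,S)$ subject to $|C|=k$.

### 2.2 Probabilistic Failure Propagation

In the *independent model*, each arc is retained independently with a given probability $p$. In the *scenario model*, the set of retained arcs is drawn uniformly from an explicit list of $Q$ scenarios. In both models the cascade uses only the retained arcs, and $S^*$ refers to the full network. The loss $L=F_i(C,S)$ is now random, and the attacker minimizes its Conditional Value-at-Risk [7] at a given rational level $\alpha\in(0,1)$:

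$$
\mathrm{CVaR}_\alpha(L)=\min_{\eta\in\mathbb R}\Big(\eta+\frac{1}{1-\alpha}\,\mathbb E\max\{L-\eta,0\}\Big). \tag{1}
$$

## 3 Computational Complexity

We first prove the theorem of [9] and then record two consequences of the proof. For fixed integers $1\le S\le S^*$ and $i=1,2$, the decision problems are as follows.

**CNPIN-$i$D**

**INSTANCE:** A network $G^{(2)}$ whose depth of cascade equals $S^*$, a positive integer $k$, and a rational threshold $D>0$.

**QUESTION:** Does some attack $C$ with $|C|=k$ satisfy $F_i(C,S)\le D$?

We reduce from the following problem, which is NP-complete [4].

**VC-D**

**INSTANCE:** A simple graph $H=(V_H,E_H)$ and an integer $k$ with $1\le k\le|V_H|$.

**QUESTION:** Does $H$ have a *vertex cover*, that is, a set of vertices containing an endpoint of every edge, of size at most $k$?

**Proposition 1** *For all fixed integers $1\le S\le S^*$, both CNPIN-1D and CNPIN-2D are NP-complete.*

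**Proof** Given $C$, a breadth-first search along the arcs finds the nodes failed by stage $S$, and a search along the edges finds the surviving components. Hence both problems are in NP.

Let $(H,k)$ be an instance of VC-D. Keep the budget $k$, and set

$$
D=|V_H|+S^*+1,\qquad M=2D.
$$

Note that $k<D$ and $D\ge3$. The network consists of the following parts, with no other edges or arcs:

1. the vertices of $H$, placed in layer 2;
2. for each $e\in E_H$, a clique $B_e$ of $M$ new nodes in layer 1, each of which depends on both endpoints of $e$;
3. a path of arcs $w_0\to w_1\to\dots\to w_{S^*}$ on new nodes, placed alternately in the two layers.

It has $D+M|E_H|$ nodes and can be built in polynomial time. Its depth of cascade is exactly $S^*$, because every directed path outside part 3 has at most one arc. Consider any attack $C$ with $|C|=k$.

*Case 1: $C$ contains an endpoint of every edge of $H$.* All clique nodes have failed by stage 1. There are only $D$ other nodes, and they lie on no edge of either layer. Thus

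$$
F_1(C,S)\le D,\qquad F_2(C,S)=0. \tag{2}
$$

*Case 2: $C$ contains neither endpoint of some edge $e$.* These endpoints have no incoming arcs, so they never fail. Hence no node of $B_e\setminus C$ ever fails. This set is a clique of at least $M-k>D$ nodes, and a clique on three or more nodes has at least as many pairs as nodes. Thus

$$
F_i(C,S)\ge M-k>D,\qquad i=1,2. \tag{3}
$$

For either metric, then, $F_i(C,S)\le D$ holds exactly when $C\cap V_H$ is a vertex cover. An attack meeting the threshold therefore gives a cover of size at most $k$. Conversely, such a cover, enlarged within $V_H$ to exactly $k$ vertices, is an attack meeting the threshold. □

**Remark 1** The large cliques are what allow the path to be ignored. Take the maximum coverage instance with sets $\{1\}$ and $\{2\}$, in which one set must cover two elements. Its answer is no, and the reduction of [9] turns it into the question whether one attacked node can produce three failures in total. If a disjoint path with $S^*$ arcs is simply added and $S\ge2$, attacking the first node of the path achieves this. Padding that reduction therefore needs an argument of its own. In contrast, (2) and (3) hold whatever happens on the path. The price is a polynomially larger instance.

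The two cases are valid for every $M\ge2D$. Increasing $M$ widens the gap between them.

**Corollary 1** *Fix integers $1\le S\le S^*$ and $\varepsilon\in(0,1)$, and consider networks with depth of cascade $S^*$. Unless P = NP, no polynomial-time algorithm approximates CNPIN-1 within a factor $n^{1-\varepsilon}$, or CNPIN-2 within any finite factor.*

**Proof** By (2) and (3), the minimum of $F_2$ is zero exactly when $(H,k)$ is a yes-instance. An algorithm with a finite approximation factor would detect this.

For $F_1$, fix an integer $t\ge4/\varepsilon$ and take $M=2D^t$, which keeps the construction polynomial. Since $|E_H|\le D^2/2$, we have $n\le D+D^{t+2}\le D^{t+3}$, and so $n^{1-\varepsilon}\le D^{t-1}$. On a yes-instance, (2) shows that an $n^{1-\varepsilon}$-approximation returns a value of at most $D^t$. On a no-instance, (3) shows that every attack has value at least $2D^t-k>D^t$. The algorithm would therefore decide VC-D. □

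As observed in [9], hardness passes to probabilistic propagation. We supply the details, including membership in NP for the scenario problems, which are called CNPIN-1S and CNPIN-2S there.

**Corollary 2** *Fix integers $1\le S\le S^*$ and $i\in\{1,2\}$. On networks with depth of cascade $S^*$, deciding whether some attack of size $k$ has $\mathrm{CVaR}_\alpha(F_i(C,S))\le D$ is NP-complete in the scenario model. It is NP-hard in the independent model when $p\in[0,1]$ is part of the input.*

**Proof** If $p=1$, or if every scenario retains all arcs, the loss is a constant and (1) equals that constant. Hardness follows from Proposition 1.

In the scenario model, the losses $L_1,\dots,L_Q$ of a given attack can be computed in polynomial time. The function minimized in (1) is continuous and piecewise linear, with breakpoints at these losses. It decreases to the left of all of them and increases to the right of all of them. Its minimum is therefore found by trying $\eta=L_1,\dots,L_Q$, so the problem is in NP. □

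We make no claim of membership in NP for the independent model, whose distribution is given only implicitly.

## 4 Conclusion

One reduction from vertex cover proves the NP-completeness theorem of [9] for both metrics and all fixed $1\le S\le S^*$. Its correctness rests on a single alternative: either every clique fails by the first stage, or more than half of some clique survives forever. Neither outcome is affected by the path that sets the depth, and the gap between them gives the inapproximability bounds. The reduction uses nodes with many dependents, so it does not address networks in which the number of dependents per node is bounded.
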